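# A sharp limit on the integral gain of non-decoupled PMSG current loops under optimal torque control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prévost, Léchappé, Delpoux and Brun proved that the current loop of a non-salient Permanent Magnet Synchronous Generator (PMSG) is Globally Asymptotically Stable (GAS) for a large proportional gain $k_p$ and every integral gain $k_i>0$. Their current reference is constant, whereas their wind turbine takes it from Optimal Torque Control (OTC). This article determines how far the theorem extends to the OTC reference $-K\omega|\omega|$. The model has exact measurements, no decoupling, no saturation and a bounded blade torque, and it satisfies $(k_p+R)/L>2b/J$, with $b$ the friction and $J$ the inertia. If the bandwidth $k_i/(k_p+R)$ exceeds $2b/J$, every sufficiently large initial speed produces an unbounded oscillation, whose growth rate is computed exactly. Below $2b/J$, all solutions are ultimately bounded. If moreover the blade torque is constant and $K\le 3pJ/2$, with $p$ the number of pole pairs, each bandwidth below $2b/J$ gives a GAS system once $k_p$ is large enough. For the turbine of Prévost et al., the limit is 0.024 rad/s.

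**Index Terms.** Wind Energy Conversion System (WECS), PMSG, optimal torque control, global stability, integral action, averaging.

## I. Introduction

Small wind turbines with an active rectifier are commonly controlled by two nested loops. The outer one, OTC, requests a braking torque proportional to the square of the speed. The inner one regulates the currents that produce this torque.

Each loop has been analysed separately. Johnson et al. [3] studied OTC with the generator torque taken as the control input. Ortega et al. [2] proved that a PI current loop with a constant reference is GAS when friction is present and the proportional gain is large. They also treated a reference supplied by a load estimator, and pointed out the difficulty of closing an outer speed loop. Prévost et al. [1, Theorem 1] obtained a result of this type for a state feedback with integral action and any constant current references. They noted that it does not cover OTC, for which they referred to [3]. Stability guarantees exist for other architectures, such as the passivity-based PI controller of [4]. To our knowledge, the global behavior of the cascade used in [1] has not been determined.

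In [1] and [2] the integral gain is free. Time-scale separation suggests that a fast current loop should therefore preserve global stability under OTC. This article shows that the current loop has to be slow.

The first contribution is an exact threshold on $k_i$ between ultimate boundedness and unbounded oscillation. It is proved for the unsaturated model with a bounded blade torque and $(k_p+R)/L>2b/J$. It covers the controller structures of both [1] and [2], and it does not depend on the torque gain $K>0$. The second contribution is the exact growth rate above the threshold. The third is a GAS theorem for the cascade with the controller of [1], for a constant blade torque, $K\le 3pJ/2$ and a large $k_p$. It reaches every bandwidth below the threshold.

Sections II and III give the model and the control law. Section IV states the theorems, and Section V applies them to the turbine of [1]. The proofs are in the Appendix.

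## II. Modelling of the WECS

The model is that of [1]:

$$
\begin{aligned}
L\dot i_d&=v_d-Ri_d+p\omega Li_q,\\
L\dot i_q&=v_q-Ri_q-p\omega Li_d-p\phi_f\omega,\\
J\dot\omega&=\tau_b+\tfrac32p\phi_fi_q-b\omega .
\end{aligned}\tag{1}
$$

Here $\omega$ is the rotor speed and $\tau_b$ the blade torque. The inductance $L$, resistance $R$, magnet flux $\phi_f$, number of pole pairs $p$, inertia $J$ and friction $b$ are positive. Position and speed are known exactly, which corresponds to a perfect observer in [1].

## III. WECS control scheme

### A. Optimal Torque Control

For a torque gain $K>0$, the references are

$$
i_d^\#=0,\qquad i_q^\#=-\frac{2K}{3p\phi_f}\,\omega|\omega| .\tag{2}
$$

**Remark 1.** For $\omega\ge0$, this is the law of [1]. If $\omega^2$ were kept at negative speeds, the balance $\tau_b=K\omega^2+b\omega$ would give two equilibria for every constant $\tau_b\ge0$, and GAS would fail trivially. With (2), the equilibrium is unique.

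### B. Current controller

With a set-point weight $\beta\in[0,1]$, the controller is

$$
\begin{aligned}
v_d&=-k_pi_d-k_ix_{id},&\dot x_{id}&=i_d,\\
v_q&=-k_p(i_q-\beta i_q^\#)-k_ix_{iq},&\dot x_{iq}&=i_q-i_q^\# .
\end{aligned}\tag{3}
$$

The value $\beta=0$ gives the controller of [1], and $\beta=1$ gives the classical PI of [2].

### C. Problem statement

The question is which gains make (1)–(3) globally stable. Let $r=k_p+R$. For $\beta=0$, the nominal current response is $k_i/(Ls^2+rs+k_i)$. Its mean delay is $r/k_i$, and we call $k_i/r$ the bandwidth.

**Assumption 1.** The gains satisfy $k_i>0$ and $r/L>2b/J$. The torque $\tau_b(t)$ is measurable and $|\tau_b(t)|\le\bar\tau$.

A bounded torque depending on wind and rotor speed is included, since it is such a signal along each solution.

## IV. Limits of the current controller design

### A. The threshold

Define

$$
\Delta=k_iJ-2b\left(R+\left(1+\tfrac23\beta\right)k_p\right),\qquad
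\nu=\frac{\mathrm B(7/5,1/2)}{\mathrm B(3/5,1/2)}\simeq0.589,
$$

where $\mathrm B$ is Euler's beta function.

**Theorem 1.** *Under Assumption 1, all solutions of (1)–(3) exist for all $t\ge0$.*

*(a) Let $\Delta>0$, and fix any initial currents and integrator states. If $|\omega(0)|$ is large enough, then for every admissible blade torque,*

$$
\limsup_{t\to\infty}\frac{\omega(t)}t=-\liminf_{t\to\infty}\frac{\omega(t)}t=\frac{3\nu Kk_i\Delta}{8p^2L^2b^2}>0 .\tag{4}
$$

*(b) Let $\Delta<0$. There is a bounded set that every solution eventually enters and never leaves again. It depends on the blade torque only through $\bar\tau$.*

The proof is in Appendix B. At large amplitude, the rotor and the two integrators behave as a conservative oscillator in which the speed reverses twice per period. Over one period, the energy of this oscillator changes by a small fraction, with the sign of $\Delta$.

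**Remark 2.** For $K=0$ the reference is constant. With a constant blade torque, the system is then GAS for all $k_i>0$ and $r>0$ by [1, Theorem 1]. When $\Delta>0$, an arbitrarily small torque gain destroys this property.

### B. Global stability up to the threshold

**Theorem 2.** *Let $\beta=0$, let $\tau_b$ be constant, and let $0<K\le\frac32pJ$. Fix $\omega_c\in(0,2b/J)$ and set $k_i=\omega_c(k_p+R)$. For all sufficiently large $k_p$, the equilibrium of (1)–(3) is GAS.*

The proof is in Appendix C. Together with Theorem 1(a), it gives the exact limit.

**Corollary 1.** *Let $\beta=0$, let $\tau_b$ be constant, and let $0<K\le\frac32pJ$. Among the gains that satisfy Assumption 1 and make (1)–(3) GAS,*

$$
\sup\frac{k_i}{k_p+R}=\frac{2b}{J}.
$$

**Remark 3.** The proofs use several classical ideas. The relation between (1) and the Lorenz equations is known [5], and the combination $w^2-2x$ below is the usual one for those equations. The functions $G$ are of Popov type [6]. The sign argument for $V$ in Appendix C is the one behind Zames–Falb multipliers [7]. Lemma 2 is an averaging argument in which weak convergence is upgraded through an energy identity.

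## V. Results and discussion

The turbine of [1] has $p=8$, $R=0.42\ \Omega$, $L=1$ mH, $\phi_f=0.11$ Wb, $J=0.66$ kg·m², $b=0.008$ N·m·s/rad and $K=0.0088$. Assumption 1 only requires $r>2.5\times10^{-5}\ \Omega$. The condition on $K$ holds with a wide margin, since $K/(pJ)\simeq0.0017$.

At 20 A, the gain condition of [1] is $k_p>0.77\ \Omega$. Table I takes $k_p=1\ \Omega$ as an example.

**Table I. Integral gains for $k_p=1\ \Omega$.**

| Criterion | $k_i$ (Ω/s) |
|---|---|
| GAS with a constant reference [1] | any positive value |
| Critically damped current loop | 504 |
| Threshold under OTC, $\beta=0$ | 0.034 |
| Threshold under OTC, $\beta=1$ | 0.051 |

With the controller of [1] and under Assumption 1, global stability requires a current loop with a mean delay of at least $J/(2b)\simeq41$ s. The critically damped tuning misses this limit by four orders of magnitude.

This does not contradict Theorem 1 of [1] or its experiments. The diverging solutions reverse direction, and the proof obtains them from very large initial speeds. A real drive would meet its current and voltage limits, and blade drag need not remain bounded. The consequence concerns what can be certified: at a practical bandwidth, a stability proof for the cascade must restrict the initial conditions, or use effects absent from the model above.

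## VI. Conclusion

For the unsaturated model under Assumption 1, closing the OTC loop puts an upper limit on the integral gain. The sign of $\Delta$ separates ultimate boundedness from linearly growing oscillations. For the controller of [1], a constant blade torque and $K\le\frac32pJ$, the bandwidth limit $2b/J$ is also sharp for GAS. The case $\Delta=0$ is not settled here. The proofs also give no numerical value for the initial speed in Theorem 1(a) or for the proportional gain in Theorem 2.

## Appendix

### A. Normalization

From now on, time is measured in units of $L/r$. With $c_0=3p^2\phi_fL^2/(2Jr^2)$, set

$$
w=\frac{pL\omega}r,\qquad (x,y)=c_0(i_d,i_q),\qquad (u,v)=\frac{c_0k_i}{r}(x_{id},-x_{iq}),
$$

$$
\sigma=\frac{bL}{Jr},\quad \theta=\frac{k_iJ}{br},\quad \kappa=\theta\sigma,\quad k=\frac K{pJ},\quad \eta=\frac{\beta k_p}r,\quad m=\frac{c_0\phi_f}L,\quad T=\frac{pL^2\tau_b}{Jr^2}.
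$$

Write $f(w)=w|w|$ and $\bar m=m+\sigma+\kappa$. System (1)–(3) becomes

$$
\begin{aligned}
\dot w&=y-\sigma w+T,\\
\dot x&=-x+wy-u,&\dot u&=\kappa x,\\
\dot y&=-y-w(x+m)+v-\eta kf(w),&\dot v&=-\kappa\,(y+kf(w)).
\end{aligned}\tag{5}
$$

Assumption 1 gives $0<\sigma<\frac12$. Moreover, $\Delta=br(\theta-2-\frac43\eta)$.

The following fact is used twice.

**(E)** *If the $W_j$ are continuous on a compact interval and $W_j^2$ converges uniformly, then a subsequence of $W_j$ converges uniformly.*

Indeed, on any subinterval the oscillation of $W_j$ is at most twice that of $|W_j|$, by the intermediate value theorem. The Arzelà–Ascoli theorem then applies.

### B. Proof of Theorem 1

Here $c$ and $C$ denote positive constants that depend only on the parameters and on $\bar\tau$. Put

$$
z=y-\sigma w,\qquad q=v+\kappa w,\qquad s=u/\sigma,\qquad h=w^2-s-2x,
$$

with $N=(z,x,h)$ and $\varrho=1-2\sigma>0$. Then $\dot w=z+T$, $\dot s=\theta x$, and

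$$
\begin{aligned}
\dot z&=-(1+\sigma)z-wx+q-\eta kf(w)+d_1,\\
\dot x&=-\varrho x+\sigma h+wz,\\
\dot h&=(2\varrho-\theta)x-2\sigma h+d_2,\\
\dot q&=-\kappa kf(w)+d_3 .
\end{aligned}\tag{6}
$$

The terms $d_1=-\bar mw-\sigma T$, $d_2=2wT$ and $d_3=\kappa(T-\sigma w)$ are bounded by $C(1+|w|)$. With $\mu=\sigma/(2\varrho+\theta)$, define

$$
\begin{aligned}
F&=\tfrac12(z^2+x^2+\mu h^2),& G&=F-qw+\tfrac13\eta k|w|^3,\\
\Lambda&=\Big(1+|s|^{5/2}+\frac{5q^2}{4\sigma k}\Big)^{1/5},& V&=\frac{2}{5\theta}\Lambda^5+f(w)z .
\end{aligned}
$$

The quadratic form

$$
\mathcal D(N)=(1+\sigma)z^2+\varrho(x-2\mu h)^2+2\theta\mu^2h^2
$$

is positive definite. Differentiation along (6) gives

$$
\dot G=-\mathcal D(N)+\kappa k|w|^3+E_1,\tag{7}
$$

$$
\dot V=(s|s|^{1/2}-|w|^3)x+2|w|z^2-\eta kw^4+E_2,\tag{8}
$$

where

$$
\begin{aligned}
E_1&=zd_1+\mu hd_2-wd_3-T(q-\eta kf(w)),\\
E_2&=qd_3/(\kappa k)+2|w|zT+f(w)\big(d_1-(1+\sigma)z\big).
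\end{aligned}
$$

The definitions and (6) also give

$$
|s|\le\Lambda^2,\quad |q|\le C\Lambda^{5/2},\quad w^2\le\Lambda^2+C|N|,\quad |\dot\Lambda|\le C\big(\Lambda^{1/2}+|N|/\Lambda\big).\tag{9}
$$

In particular, bounds on $\Lambda$ and $N$ bound the whole state.

**Lemma 1.** *Solutions exist for all $t\ge0$. Every solution enters a forward invariant set $\mathcal S$ on which $|N|\le C\Lambda^{7/4}$.*

*Proof.* By (7), (9) and Young's inequality, there are $\alpha,C_1>0$ such that

$$
|G-F|\le\tfrac12F+C_1\Lambda^{7/2},\qquad \dot G\le-2\alpha F+C\Lambda^3 .\tag{10}
$$

Let $\Phi_\pm=G\pm(C_1+1)\Lambda^{7/2}$. The derivative of $\Lambda^{7/2}$ is bounded by $C(\Lambda^3+\Lambda^{3/2}|N|)$, so

$$
\dot\Phi_\pm\le-\alpha F+C\Lambda^3 .
$$

Since $\Phi_+\ge\frac12F+\Lambda^{7/2}$, we get $\dot\Phi_+\le C\Phi_+$. This excludes escape in finite time.

Since $\Phi_-\le\frac32F-\Lambda^{7/2}$, there is $C_2>0$ with

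$$
\dot\Phi_-\le-\tfrac23\alpha(\Phi_-+\Lambda^{7/2})+C\Lambda^3\le-\tfrac23\alpha(\Phi_--C_2).\tag{11}
$$

Take $\mathcal S=\{\Phi_-<C_2+1\}$. The bound on $N$ follows from $\frac12F\le\Phi_-+C\Lambda^{7/2}$. ∎

Consider now the oscillator

$$
(W^3)'=\tfrac32\theta Q,\qquad Q'=-\kappa kf(W),\qquad |W|^5+\frac{5Q^2}{4\sigma k}=1 .\tag{12}
$$

In the variables $(W^3,Q)$, this is a continuous nonvanishing vector field on a closed $C^1$ curve. Its solution is therefore unique up to a time shift, and it is periodic. Let $P$ be the period. On each quarter of the curve, the time element is proportional to $W^2(1-|W|^5)^{-1/2}\,|dW|$. Hence

$$
\int_0^PW^4=\nu P .\tag{13}
$$

The zeros of $W^3$ are simple, so $W$ is absolutely continuous.

**Lemma 2.** *Consider a solution that lies in $\mathcal S$ at time $t_0$. Put $t_1=t_0+P\Lambda(t_0)^{1/2}$ and $t_2=t_1+P\Lambda(t_1)^{1/2}$. As $\Lambda(t_0)\to\infty$, uniformly over such solutions and over admissible torques,*

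$$
\frac{\Lambda(t_1)}{\Lambda(t_0)}\to1,\qquad \max_{[t_0,t_1]}\frac{\pm w}{\Lambda(t_0)}\to1,\qquad
\frac{\Lambda(t_2)-\Lambda(t_1)}{t_2-t_1}\to\gamma,
$$

*where $\gamma=\frac38\nu k\theta\,(\theta-2-\frac43\eta)$.*

*Proof.* Take any sequence of such solutions with $t_0=0$ and $A_j=\Lambda(0)\to\infty$. It suffices to prove the limits along a subsequence. We work on $0\le t\le3PA_j^{1/2}$.

*Step 1: bounds.* As long as $\Lambda\le2A_j$, Lemma 1, (9) and (10) give

$$
|N|\le CA_j^{7/4},\qquad |w|\le CA_j,\qquad |G|+\int_0^t|N|^2\le CA_j^{7/2}.
$$

Since $w^2-s=2x+h$, equation (8) gives $|\dot V|\le C(A_j|N|^2+A_j^4)$. Thus $V$ varies by $O(A_j^{9/2})$, while $f(w)z=O(A_j^{15/4})$. It follows that $\Lambda=A_j+O(A_j^{1/2})$. For large $j$, these bounds therefore hold on the whole interval. This proves the first limit.

*Step 2: the limit motion.* Use the time $\xi=t/A_j^{1/2}\in[0,3P]$, and denote its derivative by a prime. Set

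$$
W_j=\frac w{A_j},\quad S_j=\frac s{A_j^2},\quad Q_j=\frac q{A_j^{5/2}},\quad \mathcal N_j=(Z_j,X_j,H_j)=\frac N{A_j^{3/2}} .
$$

The sequence $\mathcal N_j$ is bounded in $L^2$. With uniform error terms,

$$
S_j'=\theta X_j,\qquad Q_j'=-\kappa kf(W_j)+o(1),\qquad W_j^2=S_j+o(1).
$$

By compactness and (E), along a subsequence $(W_j,S_j,Q_j)\to(W,W^2,Q)$ uniformly, and $\mathcal N_j\rightharpoonup\mathcal N=(Z,X,H)$ weakly in $L^2$. The limit satisfies $(W^2)'=\theta X$ and the last two relations of (12).

Divide the first two equations of (6) by $A_j^{5/2}$ and the third by $A_j^{3/2}$. Passing to the limit in distributions gives, almost everywhere,

$$
WX=Q,\qquad WZ=0,\qquad 2\sigma H=(2\varrho-\theta)X .\tag{14}
$$

The functions $W$ and $Q$ never vanish together. Hence $W\ne0$ and $Z=0$ almost everywhere.

On the open set $\{W\neq0\}$, we have $(W^3)'=\frac32\theta WX=\frac32\theta Q$. The continuous function $W^3$ vanishes off this set, so it is Lipschitz. The identity then holds everywhere, because $Q$ is continuous. Thus $(W,Q)$ solves (12), which proves the second limit.

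*Step 3: strong convergence.* By Step 1, $G/A_j^{7/2}\to-QW$ in $L^1$, and $E_1/A_j^3\to0$ uniformly. Dividing (7) by $A_j^3$ gives, in distributions,

$$
\mathcal D(\mathcal N_j)\to(QW)'+\kappa k|W|^3=QW'=\tfrac12\theta X^2 .
$$

On the other hand, substituting $Z=0$ and the last relation of (14) in $\mathcal D$ gives $\mathcal D(\mathcal N)=\frac12\theta X^2$. With the weak convergence, this shows that

$$
\int\chi\,\mathcal D(\mathcal N_j-\mathcal N)\to0
$$

for every test function $\chi\ge0$ on $(0,3P)$. So $\mathcal N_j\to\mathcal N$ in $L^2_{\rm loc}(0,3P)$.

*Step 4: the drift.* By the mean value theorem, uniformly,

$$
s|s|^{1/2}-|w|^3=-\tfrac32A_j\,(|W|+o(1))\,(2x+h).
$$

Also $E_2/A_j^4\to0$ uniformly, and $2X+H=(2-\theta)X/(2\sigma)$ by (14). Hence (8) and Step 3 give, in $L^1_{\rm loc}(0,3P)$,

$$
\frac{\dot V}{A_j^4}\to\frac{3(\theta-2)}{4\sigma}|W|X^2-\eta kW^4 .\tag{15}
$$

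An integration by parts over one period yields

$$
\theta\int|W|X^2=\int Q\,(f(W))'=\kappa k\int W^4 .
$$

By (13), the right side of (15) therefore has mean value $\frac34\nu k(\theta-2-\frac43\eta)$.

In the time $\xi$, the interval $[t_1,t_2]$ tends to $[P,2P]$. Finally,

$$
V(t_2)-V(t_1)=\Big(\frac2\theta+o(1)\Big)A_j^4\big(\Lambda(t_2)-\Lambda(t_1)\big)+O(A_j^{15/4}).
$$

Dividing by $A_j^4(t_2-t_1)$ proves the third limit. ∎

**Lemma 3.** *Fix the initial values of $x,y,u,v$, and let $w_0=|w(0)|\to\infty$. There is a time $t_*$ at which the solution lies in $\mathcal S$ and $\Lambda(t_*)\to\infty$, uniformly over admissible torques.*

*Proof.* Initially $\Phi_-=O(w_0^4)$ and $\Lambda=O(w_0^{2/5})$. By (11), the solution lies in $\mathcal S$ at $t_*=C\ln w_0$, and

$$
|N(t)|\le C\big(w_0^2e^{-ct}+\Lambda(t)^{7/4}\big).
$$

By (9), the derivative of $\Lambda^2$ obeys a bound of the same form. Therefore $\Lambda\le Cw_0$ and $|w|\le Cw_0$ on $[0,t_*]$.

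Suppose that $\Lambda(t_*)$ stays bounded along a sequence. Integrate $\dot s=\theta x$ backward from $t_*$, and then do the same with $|\dot q|\le C(1+|s|+|N|)$. This gives

$$
|q(t)|\le C\big(w_0^2e^{-ct}+w_0^{7/4}\ln^2w_0\big),\qquad 0\le t\le t_* .\tag{16}
$$

Now fix $\bar t>0$. The implied constants below may depend on $\bar t$. Write $I=x+\mathrm iy$. By (5),

$$
\dot I=-(1+\mathrm iw)I+U,\qquad U=-u+\mathrm i\,(v-mw-\eta kf(w)).
$$

On $[0,\bar t\,]$, as long as $|I|\le w_0^{3/2}$, we have $s=O(w_0^{3/2})$ and $\dot h=-2\sigma h+O(w_0^{3/2})$. Hence

$$
w^2=w_0^2e^{-2\sigma t}+O(w_0^{3/2}).\tag{17}
$$

Moreover $U=O(w_0^2)$, $\dot w=O(w_0+|I|)$ and $\dot U=O(w_0^2+w_0|I|)$. So $\tilde I=I-U/(1+\mathrm iw)$ satisfies

$$
\dot{\tilde I}=-(1+\mathrm iw)\tilde I+O(w_0+|\tilde I|),\qquad \tilde I(0)=O(w_0).
$$

Gronwall's inequality for $|\tilde I|$ gives $I=O(w_0)$. Thus, for large $w_0$, (17) holds on all of $[0,\bar t\,]$, and $w$ keeps its sign there. By (6),

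$$
\frac{|q(\bar t)|}{w_0^2}\to\frac{\kappa k}{2\sigma}\big(1-e^{-2\sigma\bar t}\big).
$$

For $\bar t$ large, this contradicts (16). ∎

*End of the proof.* Take a solution that lies in $\mathcal S$ at time $t_0$. Set $\Lambda_n=\Lambda(t_n)$ and $t_{n+1}=t_n+P\Lambda_n^{1/2}$. The constant $\gamma$ has the sign of $\Delta$. By Lemma 2, there is $\Lambda_*$ such that $\Lambda_n\ge\Lambda_*$ implies

$$
\Lambda_{n+1}\ge\tfrac12\Lambda_n,\qquad
\left|\frac{\Lambda_{n+2}-\Lambda_{n+1}}{t_{n+2}-t_{n+1}}-\gamma\right|\le\frac{|\gamma|}2 .
$$

(a) By Lemma 3, we may take $\Lambda_0\ge2\Lambda_*$. Then $\Lambda_1\ge\Lambda_*$, and by induction $\Lambda_{n+2}\ge\Lambda_{n+1}+\gamma P/2$. So $\Lambda_n\to\infty$, and the difference quotients tend to $\gamma$. It follows that $\Lambda_n/t_n\to\gamma$ and $t_{n+1}/t_n\to1$. The second limit of Lemma 2 gives $\limsup(\pm w/t)=\gamma$. In physical units the rate is $r^2\gamma/(pL^2)$, which is (4).

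(b) On $\mathcal S$, (9) gives $|\dot\Lambda|\le C\Lambda^{3/4}$. A bound on $\Lambda_n$ therefore gives a bound on $\Lambda$ over $[t_n,t_{n+2}]$. Let $\Lambda^*$ be the bound obtained from $\Lambda_n\le\Lambda_*$. For every $n$,

$$
\Lambda_{n+2}\le\max\big(\Lambda^*,\ \Lambda_{n+1}-|\gamma|P/2\big).
$$

Hence $\Lambda_n\le\Lambda^*$ for all large $n$. This gives an ultimate bound on $\Lambda$, and then on $N$ by Lemma 1. Neither bound depends on the solution. ∎

### C. Proof of Theorem 2

Now $\eta=0$, and $\theta=\omega_cJ/b\in(0,2)$ and $k\le\frac32$ are fixed. The limit $k_p\to\infty$ is the limit $\sigma\to0$, with $m/\sigma^2$ and $T/\sigma^2$ fixed. In this section, $\sigma$ is small and the constants do not depend on $\sigma$ or on the solution. The symbols $z,q,G,V,\mathcal D,\Lambda$ are redefined.

Let $\varphi(w)=kf(w)+\sigma w-T$. Its derivative $\varphi_w=2k|w|+\sigma$ is positive. Its unique zero $w_*$ is the equilibrium speed, and $w_*/\sigma$ does not depend on $\sigma$.

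*Step 1: local stability.* Put $\pi(\zeta)=\zeta^2+\zeta+\kappa$ and $y_*=\sigma w_*-T$. The characteristic polynomial of (5) at the equilibrium is

$$
\pi(\zeta)\big[\pi(\zeta)(\zeta+\sigma)+m\zeta+2\kappa k|w_*|\big]+\zeta^2w_*\big[w_*(\zeta+\sigma)+y_*\big].
$$

It tends to $\zeta^3(\zeta+1)^2$, so two roots tend to $-1$. After replacing $\zeta$ by $\sigma\zeta$ and dividing by $\sigma^3$, it tends to

$$
(\zeta+\theta)\big[(\zeta+\theta)(\zeta+1)+2\theta k|w_*|/\sigma\big],
$$

which is Hurwitz. So the equilibrium is locally exponentially stable for small $\sigma$.

By Theorem 1(b), each solution has a nonempty compact invariant limit set $\mathcal A$. It remains to show that $\mathcal A$ contains the equilibrium.

*Step 2: two identities on $\mathcal A$.* With $z=\dot w$ and $q=v+\kappa w+T$, system (5) gives

$$
q=\dot z+(1+\sigma)z+w(x+\bar m),\qquad \dot q=-\kappa\varphi(w).\tag{18}
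$$

Let $\lambda_1>\lambda_2$ be the roots of $\lambda^2-\lambda+\kappa$, and set

$$
c_1=\frac{\lambda_1-2\sigma}{2(\lambda_1-\lambda_2)},\qquad c_2=\frac{2\sigma-\lambda_2}{2(\lambda_1-\lambda_2)},\qquad \delta_i=\frac{T}{\lambda_i-2\sigma}.
$$

Then $\lambda_1\to1$, $\lambda_2\sim\theta\sigma$, $c_1\to\frac12$ and $c_2\sim(1-\theta/2)\sigma$. In particular, $c_2>0$ because $\theta<2$. Also $\delta_i=O(\sigma)$ and $c_i\delta_i=O(\sigma^2)$.

Solutions in $\mathcal A$ are defined and bounded on $\mathbb R$. We can therefore define the following continuous functions on $\mathcal A$:

$$
w_i=w+\delta_i,\qquad g_i(t)=\lambda_i\int_0^\infty e^{-\lambda_ia}w_i(t-a)^2\,da\ge0,\qquad e_i=w_i^2-g_i .
$$

They satisfy

$$
\dot g_i=\lambda_ie_i,\qquad \dot e_i=-\lambda_ie_i+2w_iz,\qquad x=c_1e_1+c_2e_2 .\tag{19}
$$

The last identity holds because both sides are bounded solutions on $\mathbb R$ of the stable linear equation

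$$
\ddot x+\dot x+\kappa x=\frac d{dt}\big(wz+\sigma w^2-Tw\big).
$$

Define

$$
\begin{aligned}
G&=\tfrac12z^2+\tfrac14\sum c_ie_i^2+\tfrac12\bar mw^2-qw,\\
\mathcal D&=(1+\sigma)z^2+\tfrac12\sum c_i\lambda_ie_i^2,\\
V&=\frac{q^2}{2\kappa}+\varphi z+(1+\sigma)\int_0^w\varphi+\frac{2k}5\sum\frac{c_i}{\lambda_i}g_i^{5/2}.
\end{aligned}
$$

The form $\mathcal D$ is comparable to $z^2+e_1^2+\sigma^2e_2^2$, so $\sum c_i|e_i|\le C\sqrt{\mathcal D}$. From (18) and (19),

$$
\dot G=-\mathcal D+z\sum c_i\delta_ie_i+\kappa w\varphi=-(1+O(\sigma))\mathcal D+\kappa w\varphi,\tag{20}
$$

$$
\dot V=\varphi_wz^2-\bar mw\varphi-k\sum c_i\big(|w_i|^3-g_i^{3/2}\big)e_i-\sum c_i\psi_i(w)e_i,\tag{21}
$$

where $\psi_i(w)=w\varphi(w)-k|w+\delta_i|^3$. Direct estimates give

$$
|\psi_i|\le C\sigma(1+w^2),\qquad \Big|\frac{d\psi_i}{dw}\Big|\le C\sigma\varphi_w,\qquad
\big(|w_i|^3-g_i^{3/2}\big)e_i\ge\max(w_i^2,g_i)^{1/2}e_i^2 .\tag{22}
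$$

*Step 3: a bound on $\mathcal A$ independent of $\sigma$.* Define the number $\Lambda$ by

$$
\Lambda^5=1+\max_{\mathcal A}\big(|w|^5+q^2/\sigma\big).
$$

On $\mathcal A$, we have $|e_i|\le C\Lambda^2$, $|qw|\le\sqrt\sigma\Lambda^{7/2}$ and $\dot G\le-\frac12\mathcal D+C\sigma\Lambda^3$.

At a maximum point of $G$ on $\mathcal A$, invariance gives $\dot G=0$, so $\mathcal D\le C\sigma\Lambda^3$. At that point, $\sigma e_2^2\le C\sqrt{\mathcal D}\,|e_2|\le C\sqrt\sigma\Lambda^{7/2}$. Hence $\max G\le C\sqrt\sigma\Lambda^{7/2}$. With $\ell=\sqrt{\Lambda/\sigma}$, every solution in $\mathcal A$ therefore satisfies

$$
|G|+z^2+e_1^2\le C\sqrt\sigma\Lambda^{7/2},\qquad \frac1\ell\int_0^\ell\mathcal D\le C\sigma\Lambda^3 .\tag{23}
$$

We claim that $\Lambda\le C$ for all small $\sigma$. Otherwise, $\Lambda\to\infty$ along a sequence of limit sets with $\sigma\to0$. By (23), $g_1=w^2+o(\Lambda^2)$ and

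$$
V=\frac{q^2}{2\kappa}+\frac{2k}5\sum\frac{c_i}{\lambda_i}g_i^{5/2}+o(\Lambda^5).\tag{24}
$$

The ratios $c_i/\lambda_i$ have positive limits, so $\max_{\mathcal A}V\ge c\Lambda^5$.

Choose a solution in $\mathcal A$ that attains this maximum at time $\ell$. By (21) and (22),

$$
\dot V\le C(\Lambda\mathcal D+\sigma\Lambda^4)-c\sigma\max(w_2^2,g_2)^{1/2}e_2^2 .
$$

Since $V(\ell)\ge V(0)$, (23) gives

$$
\frac1\ell\int_0^\ell\max(w_2^2,g_2)^{1/2}e_2^2\le C\Lambda^4 .\tag{25}
$$

Use the time $\xi=t/\ell\in[0,1]$, and set

$$
W=\frac w\Lambda,\quad \Gamma_i=\frac{g_i}{\Lambda^2},\quad Q=\frac q{\sqrt\sigma\Lambda^{5/2}},\quad X=\frac x{\sqrt\sigma\Lambda^{3/2}}=\sum\frac{c_i}{\lambda_i}\Gamma_i' .
$$

We have $\max(w_2^2,g_2)\ge|e_2|$ and $(\ell\lambda_2)^2\le C\sigma\Lambda$. So (25) implies

$$
\int_0^1|e_2/\Lambda^2|^{5/2}\,d\xi\le C/\Lambda,\qquad \int_0^1\Gamma_2^{1/2}(\Gamma_2')^2\,d\xi\le C\sigma .
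$$

The second bound says that $(\Gamma_2^{5/4})'\to0$ in $L^2$. Along a subsequence, $\Gamma_2$ thus tends uniformly to a constant. By the first bound, $W^2$ tends to the same constant in $L^{5/2}$.

By (23), $\Gamma_1'$ and $X$ are bounded in $L^2$, and $\Gamma_1-W^2\to0$ uniformly. So $\Gamma_1$ and $W^2$ tend uniformly to that constant, and $X\rightharpoonup0$. By (E), we may assume that $W$ tends uniformly to a constant $W_\infty$.

Divide the first equation of (18) by $\sqrt\sigma\Lambda^{5/2}$. By (23), $z/(\sqrt\sigma\Lambda^{5/2})\to0$ in $L^2$, so $Q\to0$ in distributions. The second equation gives $Q'\to-\theta kf(W_\infty)$ uniformly. Hence $W_\infty=0$ and $Q\to0$ uniformly. Then (24) gives $V(\ell)=o(\Lambda^5)$, a contradiction.

The claim and (23) now give, on $\mathcal A$,

$$
|w|\le C,\qquad |z|+|x|\le C\sigma^{1/4}.\tag{26}
$$

*Step 4: averages.* A continuous flow on a nonempty compact metric space has an invariant probability measure [8]. Let $\langle\cdot\rangle$ be the mean for such a measure on $\mathcal A$. Time derivatives have mean zero, so $\langle\varphi\rangle=\langle e_i\rangle=0$. Put

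$$
B=\kappa\langle w\varphi\rangle=\kappa\langle(w-w_*)\varphi\rangle\ge0 .
$$

By (26), $\sigma\langle\varphi^2\rangle\le CB$. By (20), $\langle\mathcal D\rangle=(1+O(\sigma))B$.

By (22), $|\psi_i(w)-\psi_i(w_*)|\le C\sigma|\varphi(w)|$. The mean of the last sum in (21) is therefore at most $C\sigma\langle|\varphi|\sqrt{\mathcal D}\rangle\le C\sqrt\sigma B$ in absolute value. Since $\bar m/\kappa\ge1+1/\theta$, averaging (21) gives

$$
\langle\varphi_wz^2\rangle\ge\big(1+1/\theta-C\sqrt\sigma\big)B .\tag{27}
$$

For a bound in the other direction, let

$$
G_1=\tfrac12\dot z^2+\tfrac14\sum c_i\dot e_i^2,\qquad \mathcal D_1=(1+\sigma)\dot z^2+\tfrac12\sum c_i\lambda_i\dot e_i^2 .
$$

Differentiating (18) and (19) gives

$$
\dot G_1=-\mathcal D_1-\dot z\big(z(x+\bar m)+\kappa\varphi\big)+z^2\dot x+\dot z\sum c_i\delta_i\dot e_i .
$$

Using (26) and $|\dot x|\le C\sqrt{\mathcal D_1}$, we obtain

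$$
\dot G_1\le-\tfrac12\mathcal D_1+C\big(\sqrt\sigma z^2+\sigma^2\varphi^2\big).
$$

Thus $\langle\dot e_1^2\rangle\le C\langle\mathcal D_1\rangle\le C\sqrt\sigma B$.

By (19) and $\langle e_1\dot e_1\rangle=0$, we have $4\langle w_1^2z^2\rangle=\langle\dot e_1^2\rangle+\lambda_1^2\langle e_1^2\rangle$. Moreover, $\varphi_w\le k(1+w_1^2)+C\sigma$ and $\frac12c_1\lambda_1\to\frac14$. Consequently,

$$
\langle\varphi_wz^2\rangle\le k\big\langle z^2+\tfrac14\lambda_1^2e_1^2\big\rangle+C\sqrt\sigma B\le(k+o(1))B .\tag{28}
$$

Since $k\le\frac32<1+1/\theta$, inequalities (27) and (28) force $B=0$ for small $\sigma$. So $w=w_*$ on the support of the measure, which is a nonempty invariant subset of $\mathcal A$.

Along a solution in this support, $y=y_*$. The pair $(x,u)$ is then a bounded solution on $\mathbb R$ of a stable linear system with constant input, so it is constant. By (5), $v$ is constant too. Hence $\mathcal A$ contains the equilibrium, and by Step 1 the original solution converges to it. ∎
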